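# Distributed Sensing with Ideal Source Codes: Does the Codebook Matter?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $K$ sensors compresses its observations with a code that approaches its own rate-distortion function, and a fusion center estimates the underlying phenomenon. The usual analysis replaces the codes by independent test channels. We ask whether a coordinated choice of codebooks can make fusion better or worse than this model predicts.

For memoryless finite-alphabet sources, finite distortion measures and interior distortion levels, we show that coordination achieves nothing beyond time sharing, provided that no *two* sensors have a Gács–Körner common part. Deterministic relations among three or more sensors are allowed. We bound the divergence of the joint posterior from a product law at every blocklength, and we determine all limiting joint laws and fusion distortions. The pairwise condition is necessary: without it, the description of the joint laws fails for Hamming distortion at all small levels.

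For a Gaussian source in independent Gaussian noises, ideal codes at channel capacity, uncoded forwarding and all their hybrids have the same minimum mean-squared error. For identical sensors at high observation SNR, we determine up to a logarithmic factor how close to ideal the codes must be.

## I. Introduction

In distributed sensing, several nodes observe one phenomenon and report to a fusion center over orthogonal channels. A simple design gives each node a good point-to-point source code. Dong [1] studied this design for Gaussian sources. He modeled the codes by conditionally independent test channels, computed the correlation of the quantization noises, and compared coded, uncoded and hybrid systems under linear fusion with weights summing to one.

A source code, however, is a deterministic map on long blocks, and there are many good ones. If two nodes see the same data and use the same code, the second node is useless, although the test-channel model says otherwise. A designer might also try to make the quantization errors cancel, or to exploit algebraic relations among the observations as Körner and Marton did [2].

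This paper asks: *if every node uses an ideal code for its own observations, which fusion distortions can occur?* The codebooks may be chosen jointly, and the fusion rule may be any function of the received blocks.

### A. Main Contributions

1) *Joint posterior.* For finite alphabets with no pairwise common part, the posterior given all messages is close to an explicit product law. The divergence per symbol is at most a constant times the redundancy of the codes (Theorem 1).

2) *Exact characterization.* Under the same condition, the limiting joint laws of source and reconstructions are exactly those given by time sharing among independent optimal test channels (Theorem 2). If the test channels are unique, all ideal codes give the same fusion distortion.

3) *Necessity.* For every source with a pairwise common part, both theorems fail for Hamming distortion at small levels (Theorem 3).

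4) *Gaussian systems.* In the model of [1], the optimal fusion error of arbitrary codes lies in an explicit interval around that of uncoded forwarding (Theorem 4). For identical nodes, the accuracy this demands of the codes at high observation SNR is necessary up to a logarithm (Proposition 1).

### B. Related Works

A single good code is well understood. Its empirical distribution approaches that of an optimal test channel [3], and its posterior approaches the backward test channel in normalized divergence [4]. The latter fact is the one-node case of Theorem 1. Estimation from compressed observations has been analyzed for random codebooks [5], [6].

Requiring each message to be optimal by itself is the no-excess-marginal-rate case of robust distributed source coding [7], [8], where independent test channels are known to be achievable. We prove a matching converse for any number of nodes and any finite source without pairwise common parts. We also show that no ideal codes do worse than the worst time sharing. To our knowledge both statements are new.

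In the Gaussian case, the lower bound of Theorem 4 for exactly ideal codes follows from the converse methods of [8], [9], and we do not claim it. Binning can beat uncoded forwarding [10], but a binned message is not ideal by itself.

Common parts are known to cause discontinuities in distributed coding [11], and Shirani and Pradhan [12] showed that random single-letter ensembles preserve correlation poorly. Our theorems concern every ideal code rather than an ensemble. The construction in Theorem 3 uses the common layer of [11], [13].

Lemma 1 is an entropy form of the hypercontractivity studied by Ahlswede and Gács [14]. The proof of Theorem 2 combines Theorem 1 with conditionally independent copies, as in [15], and an information-theoretic de Finetti argument, as in [16].

### C. Organization

Section II gives the model. Sections III and IV treat discrete systems without and with common parts. Section V treats Gaussian systems, Section VI gives examples, and Section VII concludes. Detailed proofs are in the Appendix.

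*Notations:* $\mathcal K=\{1,\dots,K\}$ and $M_A=(M_k)_{k\in A}$. Logarithms are natural. $\mathrm{KL}$ is relative entropy. $\mathrm{KL}(\nu\|\mu\,|\,Y)$ is the relative entropy between the conditional laws given $Y$, averaged under $\nu$. The Euclidean norm is $|\cdot|$.

## II. System Model

### A. Source Model

The samples $S_i=(\theta_i,X_{1,i},\dots,X_{K,i})$ are i.i.d. with an arbitrary law $P$ on a finite set. Node $k$ observes $X_k^n$, and every letter of its alphabet $\mathcal X_k$ has positive probability. The number of nodes is fixed.

**Definition 1** [17]. Nodes $j\ne k$ have a *common part* if some nonconstant function of $X_j$ is almost surely equal to a function of $X_k$.

### B. Coding Model

Let $M_k$ be everything the fusion center receives from node $k$. It is an arbitrary random transformation of $X_k^n$, whose randomness is independent of the source and of the other nodes. The reconstruction $U_k^n$ is a function of $M_k$ with letters in a finite set $\mathcal U_k$. A code is *digital* if $M_k$ is a discrete deterministic function of $X_k^n$. In that case $I(X_k^n;M_k)=H(M_k)$.

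Node $k$ has a finite distortion measure $d_k$, a rate-distortion function $R_k$, and an interior distortion level $D_k$:
$$\mathbb E\min_u d_k(X_k,u)<D_k<\min_u\mathbb E\,d_k(X_k,u).$$
The dual formula for $R_k$ [18, Sec. 9.4] provides $\lambda_k>0$ and a real function $\alpha_k$ such that $w_k(x,u)=e^{\alpha_k(x)-\lambda_kd_k(x,u)}$ satisfies
$$Z_k(u):=\mathbb E\,w_k(X_k,u)\le1\ \text{ for all }u,\qquad R_k(D_k)=\mathbb E\,\alpha_k(X_k)-\lambda_kD_k.\tag{1}$$

Let $\mathcal Q_k$ be the polytope of channels of the form
$$Q(u|x)=q(u)w_k(x,u),\qquad q\ge0,\quad q(u)=0\text{ whenever }Z_k(u)<1.\tag{2}$$
These are the *optimal test channels*, that is, the minimizers of $I(X_k;U)+\lambda_k\mathbb E\,d_k$.

Let $J$ be an independent uniform time index. The *joint law* $\pi$ of the codes is the law of $(S_J,U_{1,J},\dots,U_{K,J})$. The *redundancy* of code $k$ is
$$\eta_k=\tfrac1nI(X_k^n;M_k)-R_k(D_k)+\lambda_k(\mathbb E_\pi d_k-D_k)\ge0,$$
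and we put $\eta=\max_k\eta_k$.

**Definition 2.** A sequence of $K$-tuples of codes is *ideal* if $I(X_k^n;M_k)/n\to R_k(D_k)$ and $\mathbb E_\pi d_k\to D_k$ for every $k$.

### C. Estimation Model

Fix a real-valued loss $\ell(\theta,\hat\theta)$ with finitely many actions. The *fusion distortion* is
$$D_{\rm F}=\min\ \frac1n\sum_{i=1}^n\mathbb E\,\ell\big(\theta_i,\hat\theta_i(M_{\mathcal K})\big),$$
where the minimum is over all fusion rules.

For $A\subseteq\mathcal K$, the test-channel model predicts the posterior
$$\mu_A(s|u_A)\ \propto\ P(s)\prod_{k\in A}w_k(x_k,u_k).\tag{3}$$
It has the same support as $P$. Let $\rho(u)$ be the smallest expected loss under $\mu_{\mathcal K}(\cdot|u)$. The *symbolwise rule* chooses, at each time, an action attaining it.

## III. Distortion of Systems without Common Parts

### A. The Joint Posterior

**Lemma 1.** Suppose that nodes $j$ and $k$ have no common part. Fix a finite family of laws with the same support as $P$. There is a constant $\kappa$ such that, for every $n$, every product $\mu=\mu_1\otimes\dots\otimes\mu_n$ of members of the family, and every $\nu\ll\mu$,
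$$\mathrm{KL}(\nu\|\mu)\le\kappa\big[\mathrm{KL}(\nu\|\mu\,|\,X_j^n)+\mathrm{KL}(\nu\|\mu\,|\,X_k^n)\big].$$

*Proof:* See Appendix A. ∎

We measure the error of the model by
$$\Delta_A=\mathbb E\,\mathrm{KL}\Big(P_{S^n|M_A}\,\Big\|\,\bigotimes_{i=1}^n\mu_A(\cdot|U_{A,i})\Big).$$

**Theorem 1.** Suppose that no two nodes have a common part. There is a constant $C$, independent of the blocklength and of the codes, such that
$$\Delta_A\le Cn\eta\qquad\text{for all }A\subseteq\mathcal K.\tag{4}$$
Moreover, both $D_{\rm F}$ and the distortion of the symbolwise rule are within $C\sqrt\eta$ of $\mathbb E_\pi\rho(U)$.

*Proof:* Revealing $X_j^n$ makes $M_j$ irrelevant. Lemma 1 therefore bounds $\Delta_A$ in terms of $\Delta_{A\setminus j}$ and $\Delta_{A\setminus k}$, and we use induction. See Appendix B. ∎

Only pairs enter the hypothesis. The theorem applies even if each observation is a function of the others.

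### B. Achievable Distortions

Theorem 1 does not yet identify $\pi$. Let $\mathcal C$ be the convex hull of the laws $P(s)\prod_kQ_k(u_k|x_k)$ with $Q_k\in\mathcal Q_k$, and let
$$\mathcal L=\{\pi\in\mathcal C:\ \mathbb E_\pi d_k=D_k\text{ for all }k\}.$$
Both sets are polytopes.

**Theorem 2.** Suppose that no two nodes have a common part. Every limit point of the joint laws of an ideal sequence lies in $\mathcal L$. Conversely, every element of $\mathcal L$ is the limit for some ideal sequence of digital codes.

*Proof:* We add virtual nodes until the original reconstructions are nearly independent given the source and the virtual reconstructions. Theorem 1 applies to each enlarged network. See Appendix C. ∎

**Corollary 1.** Suppose that no two nodes have a common part. Along an ideal sequence whose joint laws converge to $\pi$,
$$D_{\rm F}\to\mathbb E_\pi\rho(U),\qquad \tfrac1nI(S^n;M_A)\to I_\pi(S;U_A).$$
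The possible limits of $D_{\rm F}$ form exactly the interval $\{\mathbb E_\pi\rho(U):\pi\in\mathcal L\}$. If every $\mathcal Q_k$ has one element, this interval is a single point.

*Proof:* The claims about $D_{\rm F}$ follow from Theorems 1 and 2. For the information, use
$$I(S^n;M_A)=\Delta_A+n\,\mathbb E\log\frac{\mu_A(S_J|U_{A,J})}{P(S_J)},$$
together with (4) and the identity $\pi(s|u_A)=\mu_A(s|u_A)$, which holds on $\mathcal C$. ∎

The choice $d_k(x,u)=\mathbb E[\ell(\theta,u)|X_k=x]$ gives the setting of [7], [8], in which each message alone must estimate $\theta$ optimally at its rate. Without pairwise common parts, the best central distortion in that setting is therefore the value of a linear program.

## IV. Sensing with Common Parts

**Theorem 3.** Suppose that nodes 1 and 2 have a common part, and that $\mathcal Q_1$ and $\mathcal Q_2$ each contain a channel with a square invertible matrix. Then there is an ideal sequence of digital codes whose joint laws converge to a law outside $\mathcal L$. For this sequence, $\liminf\Delta_{\{1,2\}}/n>0$.

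*Proof:* Both nodes send the same coarse description of the common part and then refine it. Invertibility lets them do this without loss. See Appendix D. ∎

The invertibility condition holds for Hamming distortion whenever
$$0<D_k<(|\mathcal X_k|-1)\min_xP(X_k=x).$$
Indeed, the backward channel is then the invertible symmetric channel with error probability $D_k$, and every reconstruction letter is used. This gives the following equivalence.

**Corollary 2.** Let every observation take at least two values. The conclusion of Theorem 2 holds for all finite distortion measures and interior levels if and only if no two nodes have a common part.

## V. To Code or Not to Code

We now take the Gaussian model of [1]. The source is $\theta\sim N(0,I_n)$. Node $k$ sees $X_k=\theta+N_k$, with independent noises $N_k\sim N(0,I_n/\gamma_{{\rm ob}k})$, and its channel has SNR $\gamma_{{\rm ch}k}$. All SNRs are positive and finite. Apart from independence of the links, we assume only that
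$$I(X_k;M_k)\le\tfrac n2\log(1+\gamma_{{\rm ch}k}).\tag{5}$$
This covers digital messages at rates up to capacity. It also covers every power-constrained encoder used directly on the channel.

Define the *excess distortion* $\varepsilon_k\ge0$ of the reconstruction $U_k\in\mathbb R^n$ by
$$\frac1n\mathbb E|X_k-U_k|^2=(1+\varepsilon_k)\frac{1+1/\gamma_{{\rm ob}k}}{1+\gamma_{{\rm ch}k}}.$$
Ideal codes at capacity have $\varepsilon_k\to0$. Uncoded forwarding with $U_k=\mathbb E[X_k|M_k]$ has $\varepsilon_k=0$ [19]. Let $D_{\rm F}$ be the minimum mean-squared error (MMSE) per sample of $\theta$ given $M_{\mathcal K}$, and put
$$\beta_k=\frac{\gamma_{{\rm ob}k}\gamma_{{\rm ch}k}}{1+\gamma_{{\rm ob}k}+\gamma_{{\rm ch}k}},\qquad D_0=\Big(1+\sum_k\beta_k\Big)^{-1},\qquad Y_k=\frac{1+\gamma_{{\rm ch}k}}{\gamma_{{\rm ch}k}}U_k.$$

**Theorem 4.** For every blocklength and all codes satisfying (5),
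$$-D_0^2\sum_k\gamma_{{\rm ob}k}\varepsilon_k\ \le\ D_{\rm F}-D_0\ \le\ D_0^2\Big(\sum_k\sqrt{\gamma_{{\rm ob}k}\varepsilon_k}\Big)^2.$$
The error of the linear rule $D_0\sum_k\beta_kY_k$ obeys the same bounds.

*Proof:* See Appendix E. ∎

**Remark 1.** All $2^K$ assignments of ideal coding and uncoded forwarding thus have limiting MMSE $D_0$, whatever the codebooks. The differences found in [1] come from requiring the fusion weights to sum to one. That constraint is applied to $Y_k$ at uncoded nodes, but to the shrunken statistic $U_k$ at coded nodes.

At high observation SNR the nodes nearly have a common part, and the bound weakens. This effect is real.

**Proposition 1.** Consider identical nodes, with $K\ge2$ and $\gamma_{\rm ch}$ fixed. Let $\gamma_{\rm ob}\to\infty$ and $\varepsilon\to0$.

- If $\varepsilon\gamma_{\rm ob}\to0$, all codes satisfying (5) with $\varepsilon_k\le\varepsilon$ give $D_{\rm F}\to1/(1+K\gamma_{\rm ch})$.
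- If $\varepsilon\gamma_{\rm ob}/\log\gamma_{\rm ob}\to\infty$, there are digital codes satisfying the same constraints, identical at all nodes, for which $D_{\rm F}\to1/(1+\gamma_{\rm ch})$. The $K$ nodes are then asymptotically no better than one.

*Proof:* The first claim follows from Theorem 4. For the second, see Appendix F. ∎

## VI. Numerical Examples

*Binary sensing.* Three nodes see a fair bit through independent binary symmetric channels with crossover probability $p\in(0,1/2)$. They compress to Hamming distortion $0.1$. By Corollary 1, every ideal sequence has limiting bit error rate $3t^2-2t^3$, where $t=0.1+0.8p$. This tends to $0.028$ as $p\downarrow0$. At $p=0$, identical digital codes give $0.1$.

*A modulo-two sum.* Let $X_1,X_2$ be independent fair bits and $X_3=X_1\oplus X_2$, each compressed to Hamming distortion $D\in(0,1/2)$. No pair has a common part. All ideal digital codes, including identical linear codebooks, therefore have limiting joint entropy
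$$2+h_2\Big(\frac{1-(1-2D)^3}{2}\Big)-3h_2(D)$$
bits per sample, where $h_2$ is the binary entropy in bits.

*Gaussian sensing.* For $\gamma_{\rm ob}=7$ and $\gamma_{\rm ch}=5$, the closed forms give:

| $K$ | Coded, rule of [1] | Uncoded, rule of [1] | MMSE, any ideal or uncoded links |
|---|---|---|---|
| 3 | 0.1138 | 0.1238 | 0.1102 |
| 30 | 0.0364 | 0.0124 | 0.0122 |

## VII. Conclusion

For finite sources without pairwise common parts, independent test channels and time sharing describe every choice of ideal codes. In the Gaussian model with positive observation noise, ideal coding neither helps nor hurts optimal fusion. Two questions remain open here. We have not determined the set of limits when common parts exist, which includes the multiple-description problem of [13]. We also do not know whether the logarithm in Proposition 1 is needed.

## Appendix

### A. Proof of Lemma 1

First let $n=1$. For a signed measure $v$ on the support of $P$, define
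$$(L_jv)(s)=v(s)-v(X_j=x_j)\,\mu(s|x_j),$$
and define $L_k$ likewise. If $L_jv=L_kv=0$, then $v/\mu$ is both a function of $X_j$ and a function of $X_k$, so it is constant. Hence $(L_j,L_k)$ is injective on measures of total mass zero.

Since $L_j\mu=L_k\mu=0$, there is a constant $c$ with
$$\|\nu-\mu\|_1^2\le c\big(\|L_j\nu\|_1^2+\|L_k\nu\|_1^2\big).$$
Pinsker's inequality gives $\|L_j\nu\|_1^2\le2\,\mathrm{KL}(\nu\|\mu\,|\,X_j)$. The $\chi^2$ bound gives $\mathrm{KL}(\nu\|\mu)\le\|\nu-\mu\|_1^2/\min_s\mu(s)$, with the minimum taken over the support. This proves the case $n=1$, and one $\kappa$ serves the whole finite family.

For general $n$, apply this case to each term of
$$\mathrm{KL}(\nu\|\mu)=\sum_i\mathbb E\,\mathrm{KL}(\nu_{S_i|S^{i-1}}\|\mu_i).$$
By convexity and the chain rule,
$$\sum_i\mathbb E\,\mathrm{KL}\big(\nu_{S_i|S^{i-1},X_{j,i}}\|\mu_i(\cdot|X_{j,i})\big)\le\sum_i\mathbb E\,\mathrm{KL}\big(\nu_{S_i|S^{i-1},X_j^n}\|\mu_i(\cdot|X_{j,i})\big)=\mathrm{KL}(\nu\|\mu\,|\,X_j^n).$$
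The same holds for $k$. ∎

### B. Proof of Theorem 1

Let $A=\{k\}$. The two laws compared in $\Delta_A$ have the same conditional law given $X_k^n$. The $X_k$-marginal of $\mu_{\{k\}}(\cdot|u)$ is $P(x)w_k(x,u)/Z_k(u)$. By (1),
$$\Delta_{\{k\}}=I(X_k^n;M_k)-n\,\mathbb E_\pi\log\frac{w_k(X_k,U_k)}{Z_k(U_k)}=n\eta_k+n\,\mathbb E_\pi\log Z_k(U_k)\le n\eta_k.\tag{6}$$

Now let $j,k\in A$ be distinct. Given $X_j^n$, the message $M_j$ is independent of $(S^n,M_{A\setminus j})$. Therefore
$$P_{S^n|M_A,X_j^n}=P_{S^n|M_{A\setminus j},X_j^n}.$$
Conditioning (3) on $x_j$ cancels the factor $w_j$, so $\mu_A$ and $\mu_{A\setminus j}$ also agree given $x_j$.

The expected divergence conditional on $X_j^n$ is thus the same for $A$ as for $A\setminus j$. By the chain rule it is at most $\Delta_{A\setminus j}$. The same argument applies to $k$. Apply Lemma 1 to the family $\{\mu_A(\cdot|u_A)\}$ for each value of $M_A$, and average:
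$$\Delta_A\le\kappa(\Delta_{A\setminus j}+\Delta_{A\setminus k}).$$
With $\kappa$ the largest of finitely many constants, induction gives $\Delta_A\le(2\kappa)^{|A|-1}n\eta$. This proves (4).

Divergence from a product law is superadditive. Pinsker's and Jensen's inequalities then give
$$\frac1n\sum_i\mathbb E\big\|P_{S_i|M_A}-\mu_A(\cdot|U_{A,i})\big\|_1\le\sqrt{2\Delta_A/n}.\tag{7}$$
Replacing one posterior by the other changes the expected loss of each action by at most $\max|\ell|$ times their $L^1$ distance. Taking $A=\mathcal K$ proves both distortion claims. ∎

### C. Proof of Theorem 2

Fix an ideal sequence whose joint laws converge to $\pi$. Clearly $\mathbb E_\pi d_k=D_k$, so we must show that $\pi\in\mathcal C$.

*Step 1: extensions.* An *extension* adds finitely many nodes to the network, subject to three conditions:

- The enlarged source is memoryless, contains $S$, and has no pairwise common parts.
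- Each added node has the marginal law of some original node and uses that node's codes, with fresh randomness.
- A subsequence is chosen along which the enlarged joint law converges.

We also write $\pi$ for the enlarged limit. All entropies in Steps 1–3 are single-letter entropies under this law. Adding no nodes is allowed.

Theorem 1 applies to each extension. Let $\tilde S$ be the enlarged source. By (7), for every set $A$ of nodes there is a function $h_A\ge0$ with
$$\pi(\tilde s,u_A)=P(\tilde s)\,h_A(u_A)\prod_{v\in A}w_v(x_v,u_v).\tag{8}$$
Take $k\notin A$ and a value $u_A$ of positive probability. Dividing two instances of (8) gives
$$\pi(u_k|\tilde s,u_A)=q_k^{u_A}(u_k)\,w_k(x_k,u_k),\qquad q_k^{u_A}(u_k)=\frac{h_{A\cup k}(u_A,u_k)}{h_A(u_A)}.\tag{9}$$
This holds for every $\tilde s$ in the support, and hence for every $x_k$. Since $\Delta_{\{k\}}\ge0$, equation (6) shows that letters with $Z_k(u)<1$ have probability zero under $\pi$. So (9) is a channel in $\mathcal Q_k$.

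Because (9) depends on the source only through $x_k$, we also have
$$H(U_k|S,U_A)=H(U_k|X_k,U_A).\tag{10}$$

*Step 2: removing dependence.* Let $T$ be the tuple of reconstruction letters of the added nodes, and define
$$\Phi=\sum_{k\in\mathcal K}H(U_k|X_k,T).$$
Given $\delta>0$, choose an extension whose $\Phi$ is within $\delta$ of the infimum over all extensions. We claim that
$$I(U_k;U_{\mathcal K\setminus k}\,|\,S,T)\le2\delta\qquad\text{for every }k\in\mathcal K.\tag{11}$$

Fix $k$. Add $L$ copies of the whole collection of nodes other than $k$, including the nodes already added. Given $X_k$, each copy has the same conditional law as the original collection and is independent of everything else.

This creates no common part. A pair within one copy, or a pair containing node $k$, has the law of an existing pair. Observations $Y,Y'$ in different copies, counting the original as a copy, are independent given $X_k$. If $f(Y)=g(Y')$ almost surely, this variable is independent of itself given $X_k$, so it is a function of $X_k$. It is then constant, because $Y$ and $X_k$ have no common part. After passing to a further subsequence we have a new extension.

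Let $V_0=(U_{\mathcal K\setminus k},T)$, and let $V_1,\dots,V_L$ be its copies. The chain rule and the symmetry among the copies give
$$\sum_{l=0}^LI(U_k;V_0\,|\,X_k,V_1,\dots,V_l)=I(U_k;V_0,\dots,V_L\,|\,X_k)\le\log|\mathcal U_k|.$$
For large $L$, some term is at most $\delta$. For that $l$, and with $T'=(T,V_1,\dots,V_L)$,
$$H(U_k|X_k,T')\le H(U_k|X_k,V_1,\dots,V_l)\le H(U_k|X_k,V_0)+\delta.$$
The other terms of $\Phi$ do not increase when $T$ is replaced by $T'$. Thus $\Phi$ falls by at least $I(U_k;U_{\mathcal K\setminus k}|X_k,T)-\delta$. It cannot fall by more than $\delta$. Together with (10), this proves (11).

*Step 3: time sharing.* Return to the extension chosen at the start of Step 2. By the chain rule and (11),
$$\sum_kH(U_k|S,T)-H(U_{\mathcal K}|S,T)\le2K\delta.$$
Fix one value $s^*$ with $P(s^*)>0$. Pinsker's inequality and (9) give
$$\sum_u\Big|\pi(u|s^*)-\sum_t\pi(t|s^*)\prod_kq_k^t(u_k)w_k(x_k^*,u_k)\Big|\le\frac{2\sqrt{K\delta}}{P(s^*)}.$$
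By (8), $\pi(u|s^*)=h_{\mathcal K}(u)\prod_kw_k(x_k^*,u_k)$. The $w_k$ are positive, so
$$h_{\mathcal K}(u)=\sum_t\pi(t|s^*)\prod_kq_k^t(u_k)+O(\sqrt\delta),$$
with a constant that does not depend on the extension.

Substitute this into (8) for the original network. The weights $\pi(t|s^*)$ do not depend on $s$, so $\pi$ is within $O(\sqrt\delta)$ of $\mathcal C$. Since $\delta$ is arbitrary and $\mathcal C$ is closed, $\pi\in\mathcal C$.

*Step 4: achievability.* Given an element of $\mathcal L$, divide the block according to its mixture weights and apply the corresponding test channels memorylessly. Every channel in $\mathcal Q_k$ satisfies $I+\lambda_k\mathbb E\,d_k=R_k(D_k)+\lambda_kD_k$. As $n\to\infty$ we obtain an ideal sequence with the required limit.

To make it digital, we use the strong functional representation lemma [20]. For any pair $(X,U)$ with finite mutual information $I$, one can write $U$ as a function of $X$ and an independent variable $\Omega$, with
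$$H(U|\Omega)\le I+\log(I+1)+4.\tag{12}$$
Apply this to each $(X_k^n,U_k^n)$ with independent $\Omega_k$. Each value of $(\Omega_k)_k$ gives digital codes, and hence a finite-dimensional vector listing their joint law and their entropies per symbol. The mean of this vector can be approximated by rational convex combinations of its values. Concatenating the corresponding codes realizes these combinations, and the overhead in (12) is $o(n)$. ∎

### D. Proof of Theorem 3

For $k=1,2$, let $Q_k$ be the invertible channel. None of its columns vanishes, so by (2) its entries are positive and the matrix $w_k$ is invertible. The equations $\sum_uq(u)w_k(x,u)=1$ then have one solution, so $\mathcal Q_k=\{Q_k\}$.

Let $W$ be a nonconstant real function common to $X_1$ and $X_2$. By invertibility there are functions $g_k$ with $\mathbb E_{Q_k}[g_k(U)|X_k]=W$. They are nonconstant. Choose $\delta>0$ with $\delta|g_k|<1$ for both $k$, and define
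$$p_k(x,u,t)=\tfrac12P(X_k=x)\,Q_k(u|x)\,\big(1+t\delta g_k(u)\big),\qquad t=\pm1.$$
Under $p_k$, the chain $X_k-U_k-T$ is Markov. Also $p_k(t|x)=\frac12(1+t\delta W)$, which depends only on $W$ and is the same for both nodes.

The standard covering lemma gives a deterministic map $W^n\mapsto T^n$ with at most $e^{n(I(W;T)+o(1))}$ values, for which the law of $(W_J,T_J)$ converges to that of $(W,T)$. Given $W^n$, the sample $S_i$ has law $P(\cdot|W_i)$. Hence the law of $(S_J,T_J)$ converges to $\frac12P(s)(1+t\delta W)$.

Both nodes compute $T^n$. Node $k$ then draws each $U_{k,i}$ independently from $p_k(\cdot|X_{k,i},T_i)$, and $M_k=(T^n,U_k^n)$. Its distortion tends to $D_k$, and
$$\tfrac1nI(X_k^n;M_k)\le\tfrac1nH(T^n)+I(X_{k,J};U_{k,J}|T_J)\le I(X_k;T)+I(X_k;U_k|T)+o(1).$$
By the Markov property, the right side is $R_k(D_k)+o(1)$. Let the other nodes use memoryless channels attaining $R_k(D_k)$. The sequence is ideal, and Step 4 of Appendix C makes it digital without changing its limit.

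In the limit, $U_1$ and $U_2$ are independent given $(S,T)$, and
$$\mathbb E[g_k(U_k)|S,T=t]=W+\frac{t\delta\operatorname{Var}_{Q_k}(g_k|X_k)}{1+t\delta W}.$$
The variances are positive, so both conditional means are strictly larger at $t=1$ than at $t=-1$. Thus $g_1(U_1)$ and $g_2(U_2)$ have positive covariance given $S$. Under every law in $\mathcal L$ they are independent given $S$, so the limit is outside $\mathcal L$.

Finally, suppose that $\Delta_{\{1,2\}}/n\to0$ along a subsequence. Together with (6) and (7), this gives (8) for $A=\{1\}$ and $A=\{1,2\}$. Then (9) forces $\pi(u_2|s,u_1)=Q_2(u_2|x_2)$, which contradicts the positive covariance. ∎

### E. Proof of Theorem 4

*One node.* Drop the index $k$, and write $a=\gamma_{\rm ob}$, $b=\gamma_{\rm ch}$, $v=1+1/a$ and $q=v/(1+b)$. By (5),
$$\mathbb E\,\mathrm{KL}\big(P_{X|M}\|N(U,qI)\big)=I(X;M)-\tfrac n2\log(1+b)+\tfrac{n\varepsilon}2\le\tfrac{n\varepsilon}2.$$
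Extend both laws by the kernel $\theta|X\sim N(X/v,I/(1+a))$. Under the Gaussian reference law, $X$ given $(\theta,M)$ is $N(m,\tau I)$, where
$$m=\frac{(1+b)U+(1+a)\theta}{1+a+b},\qquad\tau=\frac v{1+a+b}.$$
The chain rule gives $\mathbb E\,\mathrm{KL}(P_{X|\theta,M}\|N(m,\tau I))\le n\varepsilon/2$. A law with mean $m'$ has divergence at least $|m'-m|^2/(2\tau)$ from $N(m,\tau I)$. Hence $r=a(\mathbb E[X|\theta,M]-m)$ satisfies
$$\mathbb E|r|^2\le na^2\tau\varepsilon\le na\varepsilon.\tag{13}$$

Define $\sigma=a(\mathbb E[X|\theta,M]-\theta)$. Substituting $m$ gives $\sigma=\beta(Y-\theta)+r$. Next,
$$(1+a+b)(X-m)=(1+b)(X-U)-(1+a)(\theta-X/v),$$
and $\theta-X/v$ is independent of $(X,M)$. Therefore
$$a^2\,\mathbb E|X-m|^2=n(a-\beta+c\varepsilon),\qquad c=\frac{a(1+a)(1+b)}{(1+a+b)^2}\in[0,a].$$
Two applications of the orthogonality principle give
$$\mathbb E|\sigma|^2=na-a^2\,\mathbb E|X-m|^2+\mathbb E|r|^2=n\beta-nc\varepsilon+\mathbb E|r|^2.\tag{14}$$

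*The network.* Now write $M=M_{\mathcal K}$, $\hat\theta=\mathbb E[\theta|M]$, $r=\sum_kr_k$, and
$$G=\sum_k\sigma_k-\theta=\sum_k\beta_kY_k-\theta/D_0+r.$$
The pairs $(X_k,M_k)$ are independent given $\theta$, so
$$G=\mathbb E\Big[\sum_ka_k(X_k-\theta)-\theta\,\Big|\,\theta,M\Big].$$
The variable inside has mean zero given $(X_{\mathcal K},M)$. Thus $\mathbb E[G|M]=0$.

The $\sigma_k$ are independent and centered given $\theta$. Consequently
$$\mathbb E[G\cdot(\hat\theta-\theta)]=n,\qquad\mathbb E|G|^2=n+\sum_k\mathbb E|\sigma_k|^2.$$
Subtracting from $G$ its conditional mean given $M$ yields
$$r-\mathbb E[r|M]=G-(\hat\theta-\theta)/D_0.$$
Square, take expectations, and use (14):
$$\frac{n(D_{\rm F}-D_0)}{D_0^2}=n\sum_kc_k\varepsilon_k+\mathbb E\big|r-\mathbb E[r|M]\big|^2-\sum_k\mathbb E|r_k|^2.\tag{15}$$

The lower bound follows from (13). For the upper bound, replace the middle term by $\mathbb E|r|^2$. The right side is then at most
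$$n\sum_ka_k\varepsilon_k+\sum_{j\ne k}\mathbb E[r_j\cdot r_k]\le n\Big(\sum_k\sqrt{a_k\varepsilon_k}\Big)^2.$$
Finally, $\hat\theta=D_0\sum_k\beta_kY_k+D_0\mathbb E[r|M]$. The error of the linear rule therefore satisfies (15) with exactly this replacement. ∎

### F. Proof of Proposition 1

Keep $a,b,v,q$ from Appendix E. Put $R=\frac12\log(1+b)$ and $n=\lceil10\log a/\varepsilon\rceil$. Then $n\to\infty$ and $n/a\to0$.

Let $Q_x$ be the $n$-fold Gaussian test channel with input $x$ and distortion $q(1+\varepsilon/2)$. For small $\varepsilon$, its mutual information is at most $nR-n\varepsilon/5$. Its gain is at most one and its noise variance is bounded away from zero. Hence the total variation distance $\delta(x,x')$ between $Q_x$ and $Q_{x'}$ is $O(|x-x'|)$.

We use the Poisson construction that attains (12) [20]. The codebook $\Omega$ is a Poisson process of points $(u,t)$ with intensity $Q_U(du)\,dt$, $t>0$, where $Q_U$ is the output law. On input $x$, the encoder selects the point minimizing $t/f_x(u)$, where $f_x=dQ_x/dQ_U$. The selected $u$ has law $Q_x$. By (12) and the choice of $n$, we have $H(M_1|\Omega)<nR$ for large $a$.

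Give all nodes the same $\Omega$. The following coupling bound is known [21]. A point $(u,t)$ is selected for both $x$ and $x'$ if no other point $(u',t')$ satisfies
$$\frac{t'}{\max(f_x,f_{x'})(u')}\le\frac t{\min(f_x,f_{x'})(u)}.$$
This region has intensity $t(1+\delta)/\min(f_x,f_{x'})(u)$. Integrating its void probability over $(u,t)$ shows that the selections agree with probability at least $(1-\delta)/(1+\delta)$. The event $E$ that all $K$ messages agree therefore satisfies
$$\Pr(E^c)=O\big(\sqrt{n/a}\big)\to0.$$

On $E$, any fusion rule equals a function $\psi(M_1,\Omega)$. The estimate $\psi\mathbf 1_E$ carries at most $nR+\log2$ nats about $\theta$. The Gaussian rate-distortion converse and the Cauchy–Schwarz inequality give
$$\mathbb E|\theta-\hat\theta|^2\ge\mathbb E|\theta-\psi\mathbf 1_E|^2-\mathbb E\big[|\theta|^2\mathbf 1_{E^c}\big]\ge ne^{-2R-(2\log2)/n}-n\sqrt{3\Pr(E^c)}.$$
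So the MMSE averaged over $\Omega$ is at least $1/(1+b)-o(1)$.

Entropy, distortion and MMSE all average under concatenation, and the first two meet their constraints strictly. As in Step 4 of Appendix C, concatenating finitely many fixed codebooks gives a digital code that satisfies (5), has excess distortion at most $\varepsilon$, and has $D_{\rm F}\ge1/(1+b)-o(1)$. The estimate $U_1$ gives the matching upper bound. ∎

## References

[1] Y. Dong, "Distributed sensing with orthogonal multiple access: To code or not to code?" arXiv:2001.09594, 2020.

[2] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, 1979.

[3] T. Weissman and E. Ordentlich, "The empirical distribution of rate-constrained source codes," *IEEE Trans. Inf. Theory*, 2005.

[4] C. Schieler and P. Cuff, "A connection between good rate-distortion codes and backward DMCs," arXiv:1307.7770, 2013.

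[5] A. Kipnis, S. Rini, and A. J. Goldsmith, "The rate-distortion risk in estimation from compressed data," *IEEE Trans. Inf. Theory*, 2021.

[6] A. Kipnis and G. Reeves, "Gaussian approximation of quantization error for estimation from compressed data," *IEEE Trans. Inf. Theory*, 2021.

[7] P. Ishwar, R. Puri, K. Ramchandran, and S. S. Pradhan, "On rate-constrained distributed estimation in unreliable sensor networks," *IEEE J. Sel. Areas Commun.*, 2005.

[8] J. Chen and T. Berger, "Robust distributed source coding," *IEEE Trans. Inf. Theory*, 2008; arXiv:cs/0604091.

[9] Y. Oohama, "Rate-distortion theory for Gaussian multiterminal source coding systems with several side informations at the decoder," *IEEE Trans. Inf. Theory*, 2005.

[10] J.-J. Xiao and Z.-Q. Luo, "Multiterminal source-channel communication over an orthogonal multiple-access channel," *IEEE Trans. Inf. Theory*, 2007.

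[11] A. B. Wagner, B. G. Kelly, and Y. Altuğ, "Distributed rate-distortion with common components," *IEEE Trans. Inf. Theory*, 2011.

[12] F. Shirani and S. S. Pradhan, "On the sub-optimality of single-letter coding over networks," arXiv:1705.00410, 2017.

[13] Z. Zhang and T. Berger, "Multiple description source coding with no excess marginal rate," *IEEE Trans. Inf. Theory*, 1995.

[14] R. Ahlswede and P. Gács, "Spreading of sets in product spaces and hypercontraction of the Markov operator," *Ann. Probab.*, 1976.

[15] Z. Zhang and R. W. Yeung, "On characterization of entropy function via information inequalities," *IEEE Trans. Inf. Theory*, 1998.

[16] F. G. S. L. Brandão and A. W. Harrow, "Quantum de Finetti theorems under local measurements with applications," *Commun. Math. Phys.*, 2017.

[17] P. Gács and J. Körner, "Common information is far less than mutual information," *Probl. Control Inf. Theory*, 1973.

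[18] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[19] T. J. Goblick, "Theoretical limitations on the transmission of data from analog sources," *IEEE Trans. Inf. Theory*, 1965.

[20] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, 2018.

[21] O. Angel and Y. Spinka, "Pairwise optimal coupling of multiple random variables," arXiv:1903.00632, 2019.
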